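# What is a large panel of weak secondary endpoints worth? An exact efficiency bound for randomized controlled trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials can now record hundreds of biomarkers alongside their primary endpoint. With a fixed number of endpoints, a correctly specified one-factor model estimates the treatment effect on the primary endpoint at least as precisely as the difference in means. This suggests including every biomarker. We study a Gaussian panel whose size is proportional to the number of participants and whose members are individually almost uninformative. We show that the panel is worth exactly one endpoint with known residual variance, whose signal-to-noise ratio solves an explicit quadratic equation. This gives the local asymptotic minimax variance, and we construct an estimator that attains it. The gain is positive at every panel size, even when the panel's leading principal component is noise. In contrast, maximum likelihood can be inconsistent although the model is correct. With a primary endpoint and a panel, it is attenuated at every ratio of endpoints to participants, and beyond an explicit ratio it converges to zero whatever the true effect.

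## 1 Introduction

Randomized controlled trials are often too small to estimate precisely the effect on the endpoint that matters most. Wolf, Koopmeiners and Vock (2025) proposed recovering precision from secondary endpoints through a structural equation model (SEM) in which treatment acts on one latent factor. They proved that, when the SEM is correct, its maximum likelihood estimator (MLE) is asymptotically no more variable than the difference in means. They also averaged the two estimators to guard against misspecification.

Their theory holds the number of endpoints fixed, and their advice on choosing endpoints concerns model fit and the information each endpoint carries. Yet every endpoint also brings a loading and a residual variance that must be estimated. This cost is invisible in fixed-dimensional asymptotics. It may matter greatly when a trial of a few hundred participants assays a few hundred metabolites.

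We therefore ask how much information about the primary treatment effect survives when the secondary signal is spread over as many endpoints as there are participants. We give the exact answer and an estimator that achieves it, and we show that the MLE and its BIC-weighted average do not.

Section 2 describes the setting, the estimator and the results. Section 3 evaluates the bound in an example, and Section 4 discusses earlier work and limitations. Proofs are in the appendices.

## 2 Joint Modeling with Many Secondary Endpoints

### 2.1 Notation and Preliminaries

We condition on treatment indicators $A_1,\dots,A_n$ with $\bar A\to\pi\in(0,1)$. The endpoints follow the SEM

$$Y_{ij}=\nu_j+\lambda_j\eta_i+\sqrt{\theta_j}\,\varepsilon_{ij},\qquad \eta_i\sim N(\gamma A_i,1),\qquad \varepsilon_{ij}\sim N(0,1),\tag{1}$$

for $j=1,\dots,P$, with all the $\eta_i$ and $\varepsilon_{ij}$ independent and all $\theta_j>0$. The estimand is $\tau=\gamma\lambda_1$, where $\lambda_1>0$. The difference in means $\hat\tau_{\rm Saturated}$ has asymptotic variance $V_{\rm Saturated}=(\lambda_1^2+\theta_1)/\{\pi(1-\pi)\}$. We write $\hat\tau_{\rm SEM}$ for the MLE and $\hat\tau_{\rm BIC}$ for the BIC-weighted average of these two estimators.

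The first $K\ge1$ endpoints, with $K$ fixed, form the *core*. The other $p=P-K$ form the *panel*, and $p/n\to\kappa\in(0,\infty)$. Define

$$R=\sum_{k\le K}\frac{\lambda_k^2}{\theta_k},\qquad S=\sum_{j>K}\frac{\lambda_j^2}{\theta_j}>0,\qquad g^2=\pi(1-\pi)\gamma^2 .$$

The parameter $\vartheta=(\gamma,\lambda_1,\dots,\lambda_K,\theta_1,\dots,\theta_K,S)$ does not depend on $n$. Write $\lambda_{K+j}/\sqrt{\theta_{K+j}}=\sqrt S\,u_j$, so that $u$ is a unit vector.

The nuisance parameter $\psi$ collects the intercepts, the panel residual variances and $u$. It ranges over the set $\mathcal N_n$ defined by the single restriction $\|u\|_\infty\le n^{-1/3}$. Thus no panel endpoint dominates, and strong endpoints belong in the core.

### 2.2 A Reference Trial

Consider a trial with the same core, in which the panel is replaced by one endpoint $\nu+\sqrt s\,\eta_i+\varepsilon_i$. Its residual variance is known to be 1 and its loading is unknown. Let $V(s)$ be the Cramér–Rao bound for $\tau$ in this regular parametric model. Appendix B.4 shows that, for $K=1$,

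$$\pi(1-\pi)V(s)=\lambda_1^2+\theta_1-\frac{\theta_1s^2}{s(s+R)+g^2\{(1+s)(s+R)+R\}}.\tag{2}$$

For any $K$, when $\gamma=0$, we have $\pi(1-\pi)V(s)=\lambda_1^2\{1+1/(R+s)\}$.

If $u$ and the residual variances were known, the panel would reduce to such an endpoint with $s=S$. We define its *effective signal* $s_\kappa$ as the root in $(0,S)$ of

$$\kappa s=S(S-s)\left\{1+g^2-\frac1{1+R+s}\right\}.\tag{3}$$

The root exists and is unique, because the right side divided by $s$ decreases strictly from $\infty$ to $0$.

### 2.3 Integrated Likelihood Estimator

We average the likelihood over $u$ instead of maximizing over it. First remove the intercepts by expressing each centered data column in an orthonormal basis of the $N=n-1$ contrasts. This gives a treatment vector $a$, core vectors $y=(y_1,\dots,y_K)$ and an $N\times p$ panel. Let $\hat Z$ be the panel with every column scaled to norm $\sqrt N$. Put

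$$w=\frac S{1+R},\qquad m=\frac{\sqrt S}{1+R}\Big(\gamma a+\sum_{k\le K}\frac{\lambda_k}{\theta_k}y_k\Big).$$

For an $N\times p$ matrix $Z$, with $H=ZZ^T/N$ and $z>\|H\|$, define

$$\begin{aligned}2F_N(\vartheta,z)={}&\frac{wz}{1+w}-\frac pN\log\frac w{1+w}-\frac1N\log\det\Big(zI_p-\frac{Z^TZ}N\Big)\\&+\frac{m^TH(zI-H)^{-1}m}{Nw(1+w)}-\frac{\|m\|^2}{N(1+w)}-\log(1+w),\end{aligned}$$

$$\ell_N(\vartheta)=\ell_{\rm core}(\vartheta)+N\min_{z>\|H\|}F_N(\vartheta,z).\tag{4}$$

Here $\ell_{\rm core}$ is the log likelihood of $y$ under (1). The minimization is convex and one-dimensional, so one singular value decomposition suffices to evaluate (4) at all $\vartheta$. Write $\hat H$, $\hat F_N$ and $\hat\ell_N$ for the versions with $Z=\hat Z$.

For a starting value, let $\Pi_a$ project onto the orthogonal complement of $a$. Let $\hat e=\Pi_ay_1/\|\Pi_ay_1\|$ and $\kappa_N=p/N$, and let $\hat\Sigma$ be the within-arm covariance matrix of the core. Set

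$$t_1=\hat e^T\hat H\hat e-\kappa_N,\qquad t_2=\|\Pi_a\hat H\hat e\|^2-\kappa_N(1+\kappa_N),\qquad \tilde S=t_2/t_1-1-2\kappa_N .$$

Complete $\tilde\vartheta$ with $\tilde\lambda_1=(\hat\Sigma_{11}t_1/\tilde S)^{1/2}$, $\tilde\lambda_k=\hat\Sigma_{1k}/\tilde\lambda_1$ for $k>1$, $\tilde\theta_k=\hat\Sigma_{kk}-\tilde\lambda_k^2$ and $\tilde\gamma=\hat\tau_{\rm Saturated}/\tilde\lambda_1$.

Let $\hat\vartheta$ be the stationary point of $\hat\ell_N$ nearest to $\tilde\vartheta$. Our estimator is $\hat\tau_{\rm IL}=\hat\gamma\hat\lambda_1$. If a step is undefined, which happens with probability tending to zero, we use $\hat\tau_{\rm Saturated}$.

### 2.4 Theoretical Large Sample Results

Our first result says that no procedure can extract more from the panel than from one endpoint with signal $s_\kappa$. Write $\vartheta_h=\vartheta+h/\sqrt n$ and $\tau_h=\tau(\vartheta_h)$.

**Theorem 2.1 (Efficiency Bound).** *For any estimators $\hat\tau_n$ and any bounded, continuous, nondecreasing loss $\mathcal L\ge0$,*

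$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{\|h\|\le c}\ \sup_{\psi\in\mathcal N_n}\mathrm E_{\vartheta_h,\psi}\,\mathcal L\big(\sqrt n\,|\hat\tau_n-\tau_h|\big)\ \ge\ \mathrm E\,\mathcal L\big(|N\{0,V(s_\kappa)\}|\big).$$

*This holds even if the panel residual variances are known. Moreover, $V(s_\kappa)<V_{\rm Saturated}$ for every finite $\kappa$.*

The proof shows that the likelihood averaged over $u$ is locally asymptotically normal. Its information matrix differs from that of the reference trial by a rank-one term. That term changes the attainable precision for $S$ and for no other coordinate of $\vartheta$.

The bound is sharp, and nothing is lost by not knowing the residual variances.

**Theorem 2.2 (Efficiency of the Integrated Likelihood Estimator).** *For every bounded sequence $h_n$ and every sequence $\psi_n\in\mathcal N_n$, under $(\vartheta_{h_n},\psi_n)$,*

$$\sqrt n(\hat\tau_{\rm IL}-\tau_{h_n})\overset d\to N\{0,V(s_\kappa)\}.$$

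*Substituting $\hat\vartheta$, $\bar A$ and $p/n$ into $V(s_\kappa)$ gives a consistent variance estimator, so Wald intervals have asymptotically correct coverage.*

The main step is to show that the $p$ estimated scales, each with error of order $n^{-1/2}$, cancel to first order. The two theorems also give a rule for choosing endpoints.

**Corollary (Enlarging the Panel).** *Suppose the panel is enlarged by a fixed proportion and still satisfies the conditions of Section 2.1. If the average of $\lambda_j^2/\theta_j$ over the new endpoints is at least half its average over the old panel, then $s_\kappa$ increases and the optimal variance does not.*

Our last result concerns the estimators of Wolf et al. Define

$$J_*=(1+g^2)S-\log(1+R+S)+\sum_{k\le K}\log\{1+(1+g^2)\lambda_k^2/\theta_k\}.$$

**Theorem 2.3 (Inconsistency of Maximum Likelihood).** *Fix $\vartheta$ and any $\psi_n\in\mathcal N_n$. The MLE exists with probability tending to one, and the following hold.*

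*(a) If $\sqrt\kappa-\log(1+\sqrt\kappa)\ge J_*$, then $\hat\tau_{\rm SEM}\overset p\to0$.*

*(b) If $K=1$ and $\tau\ne0$, then for every $\kappa>0$ there is a $\delta>0$ such that $\Pr\{|\hat\tau_{\rm SEM}|\le(1-\delta)|\tau|\}\to1$.*

*(c) If $\kappa<1$, so that the saturated likelihood has a maximum, then $\hat\tau_{\rm BIC}-\hat\tau_{\rm SEM}\overset p\to0$.*

Informally, the fitted factor spends part of its length on sampling noise in the panel, which weakens its association with treatment and with the primary endpoint. BIC offers no protection because it selects the correct model.

## 3 Numerical Illustration

Take $K=1$, $\pi=1/2$, $\gamma=\lambda_1=0.5$ and $\theta_1=0.75$, as in the correctly specified case of Simulation B in Wolf et al. Their two secondary endpoints have a total signal of about 1.5. We spread $S=1.5$ over a panel instead. The table evaluates (2) and (3); it does not report simulations.

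| Endpoints per participant, $\kappa$ | $\to0$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|---|
| Effective signal $s_\kappa$ | 1.50 | 1.20 | 0.98 | 0.69 | 0.40 | 0.20 |
| $V_{\rm Saturated}/V(s_\kappa)$ | 2.23 | 2.09 | 1.96 | 1.75 | 1.47 | 1.22 |

With as many endpoints as participants, $\hat\tau_{\rm IL}$ still increases the effective sample size by 75%. The MLE is inconsistent at every positive $\kappa$ in the table.

At $\kappa=4$ we have $J_*=0.86<2-\log3$, so the MLE converges to 0 although $\tau=0.25$. The panel's leading principal component is also asymptotically unrelated to the factor, because $\kappa>(1+g^2)^2S^2=2.54$. Nevertheless $\hat\tau_{\rm IL}$ gains 22%.

## 4 Discussion

We have shown that the cost of learning a large panel's loadings is exactly a reduction of its signal from $S$ to $s_\kappa$. The remaining information can be recovered by integrating over the loadings, whereas maximizing over them can destroy consistency.

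Earlier work on this joint model, including its extension to covariates (Wolf, Koopmeiners and Vock, 2026), fixes the number of endpoints. High-dimensional likelihood theory for factor models assumes strong factors (Bai and Li, 2012). Inference for weaker factors still requires a diverging signal (Choi and Yuan, 2024; Fan, Yan and Zheng, 2024), as does work on risk premia, which obey a similar mean–covariance restriction (Giglio, Xiu and Zhang, 2025). With bounded signal, principal components are inconsistent and undergo a phase transition (Paul, 2007; Onatski, 2012). We know of no previous efficiency bound or efficient estimator for $\tau$ in this regime, or of an analogue of Theorem 2.3.

Several of our tools come from other problems. Integrating over the direction of a long nuisance vector is due to Chamberlain and Moreira (2009) and Moreira (2009). Kolesár (2018) uses it with many instruments, which corresponds to $w=0$ in (4). Spherical integrals give likelihood ratios for spiked covariance models in Onatski, Moreira and Hallin (2013), and local asymptotic normality above the phase transition in Dharmawansa, Johnstone and Onatski (2014). The density identity in Appendix B.1 is that of Kume and Wood (2005). Fixed-point equations like (3), and the removal of a phase transition by side information, are familiar in Bayesian low-rank estimation (Miolane, 2017; Lelarge and Miolane, 2019). There they describe the recovery of latent vectors, while here the fixed point determines the root-$n$ variance of a treatment effect.

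Our results assume a correct Gaussian SEM and do not cover a binary primary endpoint. They include the global null $\gamma=0$ but not $\lambda_1=0$. The bound applies when the direction of the loadings is unknown, and prior knowledge of their signs or sparsity could improve on it. We have not studied Super Learner averaging or finite-sample performance.

## A Random Matrix Preliminaries

From now on, $Z$ is the panel with each column divided by its true residual standard deviation. Thus $Z=\sqrt S\,\eta u^T+E$, where $\eta\sim N(\gamma a,I_N)$ and $E$ has independent standard normal entries. Put

$$\zeta=Zu,\qquad W=H-\zeta\zeta^T/N,\qquad T=(1+g^2)S.$$

Then $NW$ is Wishart$(p-1,I_N)$ and independent of $(y,\zeta)$, and $\|\zeta\|^2/N\to1+T$. The law of $(y,H)$ does not depend on $\psi$. Limits of random quantities are in probability.

The map $z(x)=(1+x)(1+\kappa x)/x$ decreases from $\infty$ to $z_+=(1+\sqrt\kappa)^2$ on $(0,\kappa^{-1/2}]$. We use two classical facts. First, $\|W\|\to z_+$ (Geman, 1980). Second, the spectrum of $W$ converges to the Marchenko–Pastur law, whose first two moments are $\kappa$ and $\kappa(1+\kappa)$. Its Stieltjes transform $G(z)=\lim N^{-1}\operatorname{tr}(z-W)^{-1}$ satisfies

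$$G\{z(x)\}=\frac x{1+x},\qquad |G'\{z(x)\}|=\frac{x^2}{(1+x)^2(1-\kappa x^2)}.\tag{A.1}$$

Let $B$ have a fixed number of columns, be independent of $W$, and satisfy $B^TB\to C$. Orthogonal invariance of $W$ gives

$$B^T(z-W)^{-1}B\to G(z)C,\qquad B^TWB\to\kappa C,\qquad B^TW^2B\to\kappa(1+\kappa)C.\tag{A.2}$$

By analyticity, the first limit is locally uniform on $z>z_+$, together with all derivatives.

For $z>\|W\|$, we have $z>\|BB^T+W\|$ exactly when $B^T(z-W)^{-1}B\prec I$. So if $C$ has largest eigenvalue $L>1$, then

$$\|BB^T+W\|\to z\big(\min\{(L-1)^{-1},\kappa^{-1/2}\}\big),\tag{A.3}$$

as in Benaych-Georges and Nadakuditi (2011). In particular, $\|H\|\to z(x_+)$, where $x_+=\min(1/T,\kappa^{-1/2})$.

**Lemma A.1.** *Let $\psi_n\in\mathcal N_n$ and $\mathcal F=\sigma(y,\zeta,W)$. Let $b,b'$ be $\mathcal F$-measurable vectors, and $\Gamma$ an $\mathcal F$-measurable symmetric matrix, all with norms $O_p(1)$. Then $\|\hat H-H\|^2=O_p(N^{-1}\log N)$, and each of*

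$$N^{-1}\|Z^Tb\|_\infty^2,\qquad b^T(\hat H-H)b',\qquad N^{-1}\operatorname{tr}\{\Gamma(\hat H-H)\}$$

*is $O_p(N^{-2/3})$.*

*Proof.* Let $Q=Z^TZ/N-I_p$ and $\delta_j=Q_{jj}$. Chi-squared tail bounds give $\max_j\delta_j^2=O_p(N^{-1}\log N)$. Also $\|Q\|$ and $\operatorname{tr}Q$ are $\mathcal F$-measurable and $O_p(1)$. Since $\hat H=Z\operatorname{diag}(1+\delta_j)^{-1}Z^T/N$, the first claim follows, and

$$\hat H-H=-Z\operatorname{diag}(\delta_j)Z^T/N+O_p(N^{-1}\log N)$$

in operator norm.

Take $\|b\|=1$ and put $c=Z^Tb/\sqrt N$, so that $\|c\|^2\le\|H\|$. Given $\mathcal F$, the law of $Z$ is invariant under right multiplication by orthogonal matrices fixing $u$. Hence $c$ is a multiple of $u$ plus a uniformly oriented vector in $u^\perp$, and

$$\mathrm E(\|c\|_\infty^2\mid\mathcal F)\lesssim\|H\|\,(\|u\|_\infty^2+p^{-1}\log p).\tag{A.4}$$

This proves the bound on $\|Z^Tb\|_\infty$.

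Next, $b^TZ\operatorname{diag}(\delta_j)Z^Tb/N=\operatorname{tr}(Q\Xi)$, where $\Xi=\operatorname{diag}(c_j^2)$. Let $\Pi$ project onto $\{u,c\}^\perp$. The matrix $Q-\Pi Q\Pi$ has rank at most four, so replacing $Q$ by $\Pi Q\Pi$ changes the trace by $O(\|Q\|\|c\|_\infty^2)$.

Given $\mathcal F$ and $c$, the law of $\Pi Q\Pi$ is invariant under orthogonal conjugation on the range of $\Pi$. For symmetric $d\times d$ matrices $B_1,B_2$ and Haar orthogonal $O$, the variable $\operatorname{tr}(O^TB_1OB_2)$ has mean $\operatorname{tr}B_1\operatorname{tr}B_2/d$ and variance at most $2\|B_1\|_F^2\|B_2\|_F^2/\{(d-1)(d+2)\}$. Therefore

$$\mathrm E\{|\operatorname{tr}(Q\Xi)|\mid\mathcal F,c\}\lesssim\|Q\|\|c\|_\infty^2+\frac{(|\operatorname{tr}Q|+\|Q\|)\|c\|^2}p+\frac{\|Q\|\|c\|\|c\|_\infty}{\sqrt p}.$$

By (A.4), $\mathrm E\{|\operatorname{tr}(Q\Xi)|\mid\mathcal F\}$ has an $O_p(N^{-2/3})$ bound that does not depend on $b$. Polarization gives the bilinear claim. Averaging over the eigenvectors of $\Gamma$ gives the trace claim. ∎

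## B Proof of Theorem 2.1

Sections B.1–B.3 use only the representation in Appendix A and $\|a\|^2/N\to\pi(1-\pi)$. They therefore apply with $N=n$ as well as $N=n-1$. Denote the true parameter by $\vartheta_0$.

### B.1 The Integrated Likelihood

Let $\bar P_\vartheta$ be the law of $(y,Z)$ when $u$ is uniform on the unit sphere. Given $y$ and $u$, we have $\zeta\sim N\{m,(1+w)I_N\}$, and the rest of $Z$ is noise. Put $\beta=w/(1+w)$ and $k=Z^Tm/(1+w)$. The density of $Z$ given $y$, relative to a standard Gaussian matrix, is

$$(1+w)^{-N/2}e^{-\|m\|^2/\{2(1+w)\}}\int\exp\big(\beta\|Zu\|^2/2+k^Tu\big)\,du.$$

For $z>\|H\|$, let $\Omega=\beta(NzI_p-Z^TZ)$ and $U\sim N(\Omega^{-1}k,\Omega^{-1})$. Let $\varphi$ be the density of $\|U\|^2$. In polar coordinates, the integral equals a constant depending only on $p$ times

$$e^{N\beta z/2}(\det\Omega)^{-1/2}\exp(k^T\Omega^{-1}k/2)\,\varphi(1).$$

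Take $z$ to be the minimizer in (4). Up to terms free of $\vartheta$, the log likelihood of $\bar P_\vartheta$ is then

$$\ell_N(\vartheta)+\log\varphi(1).\tag{B.1}$$

Differentiating $F_N$ also gives

$$\partial_zF_N=\tfrac\beta2(1-\mathrm E\|U\|^2),\qquad\partial_z^2F_N=\tfrac{N\beta^2}4\operatorname{Var}\|U\|^2.\tag{B.2}$$

### B.2 The Limiting Criterion

Multiply $(a,y)$ by a fixed invertible matrix to obtain $X$ with $X^TX/N\to I$. Write $m=X\mu$, so that $F_N$ depends on $\vartheta$ only through $(\mu,w)$. We have $X^T\zeta/N\to\mu_0$ and $T=w_0+M$, where $M=\|\mu_0\|^2>0$.

For $z=z(x)$ with $x<x_+$, the Sherman–Morrison formula and (A.2) give

$$\frac1NX^TH(z-H)^{-1}X\to\kappa xI+\frac{x(1+\kappa x)}{1-Tx}\mu_0\mu_0^T .$$

The $z$-derivative of $N^{-1}\log\det(zI_p-Z^TZ/N)$ converges to $\kappa x/(1+\kappa x)$. Hence this term converges to

$$-\kappa\log x+\kappa x-(1-\kappa)\log(1+\kappa x)+\text{constant}.$$

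Thus $F_N$ converges locally uniformly, with all derivatives, to a function $F$ that is strictly convex in $z$.

Change variables from $x$ to $q$ through

$$t=\frac\kappa{1-q},\qquad D=1+wq,\qquad x=\frac w{tD},\qquad\text{so that}\quad1+\kappa x=\frac{1+w}D.$$

Up to a constant, substitution gives

$$2F=t-\kappa\log t-\log D-\frac{1+q\|\mu\|^2}D+\frac{(\mu^T\mu_0)^2}{D(tD-wT)}.$$

Equivalently, $F=\max_c\Psi$, where

$$2\Psi=t(1-c^2)-\kappa\log t-\log D-\frac{1+q\|\mu\|^2-2c\mu^T\mu_0-c^2wT}D.$$

The first derivatives of $\Psi$ are

$$\Psi_\mu=\frac{c\mu_0-q\mu}D,\qquad\Psi_w=\frac{c^2w_0-q^2w+\|q\mu-c\mu_0\|^2}{2D^2},\qquad\Psi_c=-ct+\frac{\mu^T\mu_0+cwT}D,$$

$$\Psi_q=\frac{t(q-c^2)}{2(1-q)}-\frac{w^2q+\|\mu\|^2+2cw\mu^T\mu_0+c^2w^2T}{2D^2}.$$

For the rest of this section, evaluate at $\mu=\mu_0$, $w=w_0$ and $c=q=s_\kappa/S$. Equation (3) reads

$$qt=M+\frac{qw^2}D=\frac{M+qwT}D,$$

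so all four derivatives vanish. It also gives $tD-wT=M/q>0$. Hence $Tx<1$ and $\kappa x^2=xw(1-q)/D<Tx<1$. The stationary point therefore satisfies $x<x_+$, and by convexity it minimizes $F$ in $z$.

Put

$$b_1=\frac M{qD},\qquad b_2=\frac{qt(1+w)}{(1-q)D},\qquad v=\begin{pmatrix}\mu_0/D\\qw/D^2\end{pmatrix},\qquad\mathcal I_0=\begin{pmatrix}(q/D)I&0\\0&q^2/(2D^2)\end{pmatrix}.$$

The Hessian of $\Psi$ in $(\mu,w)$ is $-\mathcal I_0$. The mixed derivatives of $(\mu,w)$ with $q$ and with $c$ are $-v$ and $v$. Using $b_1+b_2=t/(1-q)-w^2/D^2$, the Hessian in $(q,c)$ is

$$\mathsf H=\begin{pmatrix}(b_1+3b_2)/2&-b_2\\-b_2&-b_1\end{pmatrix}.$$

Its determinant is $-(b_1+b_2)(b_1+2b_2)/2$, and $(-1,1)\mathsf H^{-1}(-1,1)^T=1/(b_1+2b_2)$. Taking the Schur complement, $\min_zF$ has zero gradient at $(\mu_0,w_0)$ and negative Hessian

$$\mathcal I=\mathcal I_0+\frac{vv^T}{b_1+2b_2}.\tag{B.3}$$

### B.3 Local Asymptotic Normality

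Let $\Upsilon$ be the Jacobian of $\vartheta\mapsto(\mu,w)$, and let $\mathcal J_{\rm core}$ be the Fisher information of the core. By the implicit function theorem, $-N^{-1}\nabla^2\ell_N$ converges uniformly near $\vartheta_0$ to a continuous limit. Its value at $\vartheta_0$ is

$$\mathcal J=\mathcal J_{\rm core}+\Upsilon^T\mathcal I\Upsilon.$$

We next show that $\varphi(1)$ cancels from likelihood ratios. Along any sequence $\vartheta\to\vartheta_0$, the minimizing $z$ stays bounded and bounded away from $\|H\|$. The eigenvalues of $\Omega^{-1}$ are thus of exact order $1/N$, and $\mathrm E\|U\|^2=1$ by (B.2).

Consider $\sqrt N(\|U\|^2-1)$, given the data. By (B.2), its variance has a positive limit that does not depend on the sequence. Its cumulants of order $j\ge3$ are $O(N^{1-j/2})$. For positive constants $c_1,c_2$, its characteristic function at $\sigma$ has modulus at most

$$(1+c_1\sigma^2/N)^{-p/4}\le(1+c_2\sigma^2)^{-1}.$$

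By Fourier inversion and dominated convergence, $\varphi(1)/\sqrt N$ has the same positive limit along every such sequence.

With $\Delta_N=N^{-1/2}\nabla\ell_N(\vartheta_0)$, equation (B.1) now gives, uniformly for bounded $h$,

$$\log\frac{d\bar P_{\vartheta_0+h/\sqrt N}}{d\bar P_{\vartheta_0}}=h^T\Delta_N-\tfrac12h^T\mathcal Jh+o_p(1).\tag{B.4}$$

If $u$ is also observed, the likelihood ratio is that of $(y,\zeta)$ in a regular Gaussian model of fixed dimension. Those laws are mutually contiguous, and marginalizing over $u$ preserves contiguity. Hence $\Delta_N$ is tight. By Le Cam's first lemma, every limit $\Delta$ satisfies $\mathrm Ee^{h^T\Delta}=e^{h^T\mathcal Jh/2}$ for all $h$. So $\Delta_N\overset d\to N(0,\mathcal J)$, a standard argument for locally quadratic families (Le Cam and Yang, 2000, Chapter 6).

### B.4 Reduction to the Reference Trial

Hold $q$ at its true value and parametrize the reference trial by $\vartheta$, with loading $\sqrt{qS}$. Given $y$, its extra endpoint is $N\{\sqrt qX\mu,(1+qw)I_N\}$, which has information $\mathcal I_0$ for $(\mu,w)$. The reference information is therefore $\mathcal J_0=\mathcal J_{\rm core}+\Upsilon^T\mathcal I_0\Upsilon$. It is nonsingular, because $\vartheta$ is a smooth function of that trial's mean differences and covariances.

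Let $e_S$ be the coordinate vector of $S$. We have

$$\mathcal J_{\rm core}e_S=0,\qquad\Upsilon e_S=\frac1{2S}\binom{\mu_0}{2w},\qquad\mathcal I_0\binom{\mu_0}{2w}=qv.$$

Thus $\mathcal J_0e_S=q\Upsilon^Tv/(2S)$. By (B.3), $\mathcal J=\mathcal J_0+\chi\mathcal J_0e_Se_S^T\mathcal J_0$ for some $\chi>0$, and so

$$\mathcal J^{-1}=\mathcal J_0^{-1}-\frac{\chi\,e_Se_S^T}{1+\chi e_S^T\mathcal J_0e_S}.$$

Since $\tau$ does not involve $S$, it follows that $\nabla\tau^T\mathcal J^{-1}\nabla\tau=V(s_\kappa)$.

For the lower bound, restrict (1) to unit panel residual variances and $\nu_j=-\gamma\lambda_j\bar A$, and draw $u$ uniformly. The original data then have law $\bar P_\vartheta$ with $N=n$ and $a_i=A_i-\bar A$. Because $\Pr(\|u\|_\infty>n^{-1/3})\to0$ and the loss is bounded, the supremum over $\mathcal N_n$ is at least the risk under $\bar P_{\vartheta_h}$, minus $o(1)$. The Hájek–Le Cam local asymptotic minimax theorem, applied to (B.4), gives the stated inequality.

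To obtain (2), call the extra endpoint $Y_2$. The reference model is a bivariate Gaussian regression with slopes $\beta_1,\beta_2$ and the single constraint $\beta_1(\Sigma_{22}-1)=\beta_2\Sigma_{12}$. Let $Y_*=\sqrt sY_1-\lambda_1Y_2$. The differential of the constraint is $\sqrt s\,d\beta_*-\gamma\,d\Sigma_{*2}$, and

$$\Sigma_{**}=\theta_1(s+R),\qquad\Sigma_{*2}=-\lambda_1,\qquad\Sigma_{*1}=\sqrt s\,\theta_1.$$

At the unconstrained MLE, this differential has asymptotic variance

$$\frac{\theta_1\,[s(s+R)+g^2\{(1+s)(s+R)+R\}]}{\pi(1-\pi)},$$

and its covariance with $\hat\beta_1$ is $s\theta_1/\{\pi(1-\pi)\}$. The constrained bound is the residual variance of $\hat\beta_1$ after regression on the differential, which is (2).

Formula (2) is strictly below $V_{\rm Saturated}$ for $s>0$. Further core endpoints can only lower the bound at a given $s$, so the strict inequality holds for every $K$.

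Finally, at $\gamma=0$ the score for $\gamma$ is orthogonal to the other scores and has variance $\pi(1-\pi)(R+s)/(1+R+s)$. This gives the formula following (2). ∎

## C Proof of Theorem 2.2 and the Corollary

Work first under $(\vartheta_0,\psi_n)$. Since $\|\hat H-H\|\to0$, (A.2) gives

$$t_1\to\frac{S\lambda_1^2}{\lambda_1^2+\theta_1},\qquad\frac{t_2}{t_1}\to1+S+2\kappa.$$

So $\tilde\vartheta$ is consistent. For the same reason, $N^{-1}\nabla^2\hat\ell_N$ and $N^{-1}\nabla^2\ell_N$ have the same uniform limit near $\vartheta_0$.

Let $z_N$ minimize $F_N(\vartheta_0,\cdot)$. It is $\mathcal F$-measurable and stays away from $\|H\|$. Put $\mathsf R=(z_N-H)^{-1}$. The gradient of $F_N$ in $(\vartheta,z)$ at $(\vartheta_0,z_N)$ depends on $H$ only through

$$X^T\mathsf RX/N,\qquad X^T\mathsf R^2X/N,\qquad\operatorname{tr}\mathsf R/N.$$

Replacing $H$ by $\hat H$ changes $\mathsf R$ by $\mathsf R(\hat H-H)\mathsf R+O_p(N^{-1}\log N)$. By Lemma A.1, each of the three quantities changes by $O_p(N^{-2/3})$.

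Since $\partial_z^2\hat F_N$ is bounded below near $z_N$, the minimizing $z$ also changes by $O_p(N^{-2/3})$. The envelope theorem then gives

$$N^{-1/2}\nabla\hat\ell_N(\vartheta_0)=\Delta_N+o_p(1).$$

The statistic $\Delta_N$ is a function of $(y,H)$, so it has the same law as under $\bar P_{\vartheta_0}$ and is tight. With probability tending to one, $\hat\ell_N$ is strictly concave on a fixed ball around $\vartheta_0$ and has exactly one stationary point there. That point is consistent, so it is $\hat\vartheta$. A Taylor expansion gives

$$\sqrt N(\hat\vartheta-\vartheta_0)=\mathcal J^{-1}\Delta_N+o_p(1).$$

For fixed $\psi_n$, the local alternatives of the centered data are contiguous, so the expansion holds under them too. Pass to a subsequence with $h_n\to h$. Equation (B.4) and Le Cam's third lemma give $\Delta_N\overset d\to N(\mathcal Jh,\mathcal J)$. The delta method and Section B.4 give the stated limit. Continuity of $V(s_\kappa)$ gives the variance estimator. ∎

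For the corollary, let $\kappa'=(1+\epsilon)\kappa$ and $S'\ge(1+\epsilon/2)S$. At $s=s_\kappa$,

$$S'(S'-s)\ge(1+\epsilon/2)^2S(S-s)>(1+\epsilon)S(S-s).$$

The right side of (3) for the new panel thus exceeds the left, so the new root is larger. Also, $V(s)$ is nonincreasing, because a reference endpoint with smaller $s$ can be generated by shrinking the given one and adding independent noise. ∎

## D Proof of Theorem 2.3

### D.1 Reformulating the Likelihood

Let $\xi_0,\dots,\xi_P\in\mathbb R^N$ be the centered treatment and endpoint columns, scaled to unit length. Multiply the SEM likelihood by a Gaussian working likelihood for $A$ with free mean and variance. This leaves $\hat\tau_{\rm SEM}$ unchanged and produces an ordinary one-factor model for $P+1$ variables.

Let $1/d_j$ be its residual variances on the correlation scale, and put $f(y)=y-1-\log y$. The profile log likelihood (Jöreskog, 1967) is an increasing affine function of

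$$f(\Lambda\vee1)-\sum_jf(d_j),\qquad\Lambda=\Big\|\sum_jd_j\xi_j\xi_j^T\Big\|.\tag{D.1}$$

The fitted loadings are $l_j=\xi_j^Tv$, where $v$ is a leading eigenvector with $\|v\|^2=1-1/\Lambda$.

Use $f(\Lambda\vee1)=\max_{0\le t<1}\{t\Lambda+\log(1-t)\}$ and maximize over $d$ first. Then MLEs correspond to maximizers of

$$\mathcal G(v)=\log(1-\|v\|^2)-\sum_j\log\{1-(\xi_j^Tv)^2\},\qquad\|v\|<1,$$

with $d_j=1/(1-l_j^2)$ and $\hat\tau_{\rm SEM}=l_0l_1\|y_1\|/\|a\|$.

Let $B=(\xi_0,\dots,\xi_K,\zeta/\sqrt N)$, and index its last column by $\zeta$. Then $B^TB\to C=\rho\rho^T+\mathsf D_*^{-1}$. Here $\rho_k$ is the limiting correlation of variable $k$ with $\eta$, $\rho_\zeta=\sqrt T$, and $\mathsf D_*$ is diagonal with entries $1/(1-\rho_k^2)$ for $k\le K$ and last entry 1. Direct calculation gives

$$J_*=T-\log\det C,\qquad\tau=\rho_0\rho_1\lim\|y_1\|/\|a\|.$$

For $\mathsf D=\operatorname{diag}(d_0,\dots,d_K,1)$, summing $f$ over the eigenvalues of $C\mathsf D$ gives $J_*+\sum_{k\le K}f(d_k)$. Every eigenvalue $L$ therefore satisfies

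$$f(L)-\sum_{k\le K}f(d_k)\le J_*.\tag{D.2}$$

Equality holds for the largest eigenvalue when $\mathsf D=\mathsf D_*$, since the other eigenvalues then equal 1. We also use the identity

$$f\{z(x)\}=f(1+1/x)+\kappa+f(1+\kappa x).\tag{D.3}$$

Besides (A.2) and $\|\hat H-H\|\to0$, we need

$$\max_{j>K}\|B^T(z-W)^{-1}\xi_j\|\to0\quad\text{for rational }z>z_+,\tag{D.4}$$

$$\max_{j>K,\ k\ne j}|\xi_j^T\xi_k|\to0,\qquad\max_{j>K}\sum_{k\ne j}(\xi_j^T\xi_k)^2\to\kappa.\tag{D.5}$$

Lemma A.1 gives (D.4). For (D.5), apply Gaussian and chi-squared tail bounds and a union bound to the columns of $E$. The contribution of $\sqrt S\eta u^T$ is negligible because $\|u\|_\infty\to0$.

These are countably many limits in probability. It therefore suffices to argue along deterministic sequences of data sets for which they all hold.

### D.2 Existence and Boundedness

Evaluate (D.1) first with all $d_j=1$, and then with core entries from $\mathsf D_*$ and panel entries 1. By (A.3), (D.2) and (D.3),

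$$\liminf\sup\mathcal G\ge\kappa+2f(1+\sqrt\kappa),\qquad\liminf\sup\mathcal G>\kappa+J_*.\tag{D.6}$$

Consider any sequence with $\|v\|\to1$. The sum $\sum_j(\xi_j^Tv)^2$ is bounded. Hence $\mathcal G(v)\to-\infty$ unless, along a subsequence, $\|v\mp\xi_j\|\to0$ for some index $j$ that may depend on $n$.

In that case $\log(1-\|v\|^2)-\log\{1-(\xi_j^Tv)^2\}\le0$. Correlations between distinct variables are bounded away from $\pm1$, so

$$\mathcal G(v)\le-\sum_{k\ne j}\log\{1-(\xi_k^T\xi_j)^2\}+o(1).$$

For $j>K$, the right side is at most $\kappa+o(1)$ by (D.5), and $J_*\ge0$ by (D.2). For $j\le K$, it converges to

$$\kappa+C_{j\zeta}^2-\sum_{k\le K,\,k\ne j}\log(1-C_{jk}^2).$$

This is at most $\kappa+J_*$. Indeed, Hadamard's inequality applied to the Schur complement of $C_{jj}$ gives

$$\det C\le(1+T-C_{j\zeta}^2)\prod_{k\le K,\,k\ne j}(1-C_{jk}^2).$$

Comparing with (D.6), maximizers eventually exist and have $\|v\|$ bounded away from 1. So $\Lambda$ is bounded.

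### D.3 Limits of Maximizers

Pass to a subsequence along which $\Lambda$, $\mathsf D$ and $l=B^Tv$ converge, and use the same symbols for their limits. Then $\Lambda\ge z_+$. Write $\Lambda=z(x)$, $L=1+1/x=1/G(\Lambda)$ and $r=l^T\mathsf Dl$.

The eigenvector equation is

$$(\Lambda-W)v=B\mathsf Dl+\sum_{j>K}(d_j-1)l_j\xi_j+o(1).$$

Here $d_j\ge1$ and $\sum_j(d_j-1)=\sum_jd_jl_j^2=\Lambda-1+o(1)$ is bounded. Multiply by $B^T(z-W)^{-1}$ for rational $z>\Lambda$ and apply (D.4). This gives

$$(z-\Lambda)B^T(z-W)^{-1}v\to l-G(z)C\mathsf Dl.\tag{D.7}$$

The left side is $O\{(z-\Lambda)|G'(z)|^{1/2}\}$. By (A.1), this bound tends to zero as $z\downarrow\Lambda$, even if $\Lambda=z_+$. Therefore $C\mathsf Dl=Ll$.

Now multiply (D.7) by $l^T\mathsf D$ and apply the Cauchy–Schwarz inequality:

$$\frac{G(\Lambda)-G(z)}{z-\Lambda}\,Lr\le\{|G'(z)|\,Lr\,(1-1/\Lambda)\}^{1/2}.$$

Since $G$ is convex, the difference quotient is at least $|G'(z)|$. Letting $z\downarrow\Lambda$ and using (A.1),

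$$r\le(1-\kappa x^2)L(1-1/\Lambda)\le\frac{(1-\kappa x^2)(1+\kappa x^2)}x<L-1.\tag{D.8}$$

If $l=0$, then $\hat\tau_{\rm SEM}\to0$. Suppose that $l\ne0$. Then $x<\kappa^{-1/2}$ by (D.8), and $L$ is an eigenvalue of $C\mathsf D$. It is the largest one, by (A.3) and

$$\sum_jd_j\xi_j\xi_j^T\succeq B\mathsf DB^T+W-o(1)I.$$

### D.4 Completing the Proof

**Part (a).** If $l\ne0$, then (D.1)–(D.3) give

$$\limsup\sup\mathcal G\le J_*+\kappa+f(1+\kappa x)<J_*+\kappa+f(1+\sqrt\kappa).$$

When $J_*\le f(1+\sqrt\kappa)$, this contradicts (D.6). So $l=0$ along every convergent subsequence.

**Part (b).** Relabel the arms so that $\gamma>0$, and suppose $l\ne0$. All entries of $C$ are positive, so by the Perron–Frobenius theorem we may take $l>0$.

Put $\alpha_k=\rho_k/l_k$, $r_k=\mathsf D_{kk}l_k^2$ and $\epsilon=L-1-r$. By (D.8), $\epsilon>0$. The identity $(C-\mathsf D^{-1}-ll^T)\mathsf Dl=\epsilon l$ reads

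$$\begin{aligned}r_1(\alpha_0\alpha_1-1)+r_\zeta(\alpha_0\alpha_\zeta-1)&=\epsilon,\\r_0(\alpha_0\alpha_1-1)+r_\zeta(\alpha_1\alpha_\zeta-1)&=\epsilon,\\r_0(\alpha_0\alpha_\zeta-1)+r_1(\alpha_1\alpha_\zeta-1)+r_\zeta(\alpha_\zeta^2-1)&=\epsilon.\end{aligned}$$

Suppose $\alpha_0\alpha_1\le1$. The first two equations show that $\alpha_0\alpha_\zeta$ and $\alpha_1\alpha_\zeta$ are both at least $1+\epsilon/r_\zeta$. Multiplying them gives $\alpha_\zeta^2\ge(1+\epsilon/r_\zeta)^2$. The left side of the third equation then exceeds $2\epsilon$, a contradiction.

Hence $\hat\tau_{\rm SEM}/\tau\to1/(\alpha_0\alpha_1)\in(0,1)$. Including the case $l=0$, every limit point of $\hat\tau_{\rm SEM}/\tau$ lies in $[0,1)$.

Suppose no $\delta$ satisfied (b). For each $i$, we could then choose $n_i>n_{i-1}$ and a data set with $|\hat\tau_{\rm SEM}/\tau|>1-1/i$, on which the first $i$ limits of Section D.1 hold to within $1/i$. This sequence would contradict the preceding conclusion.

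**Part (c).** The saturated model has $(P+1)(P-2)/2$ more parameters than the SEM, so the BIC penalties differ by a term of order $n^2\log n$.

Since the SEM is correct, the likelihood ratio statistic is at most that of the saturated model against the true parameter. The latter equals $n\sum_{j\le P}f(\sigma_j)+\chi^2_{2P}$, where the $\sigma_j$ are the eigenvalues of a Wishart$(n-2,I_P)$ matrix divided by $n$. For $\kappa<1$ these eigenvalues stay in a compact subset of $(0,\infty)$ with probability tending to one, so the statistic is $O_p(n^2)$.

The BIC weight on the SEM therefore tends to one. Both component estimators are $O_p(1)$, which proves (c). ∎
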